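# The Limits of a General Theory of Syntax with Bindings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gheri and Popescu formalized terms with bindings over an arbitrary many-sorted, possibly infinitely branching signature, with a lemma library that aims to cover the basic properties of freshness and substitution exhaustively. We determine when such a library can be complete, for signatures with finitely many sorts. Call a term a *fork* if it has two distinct free variables, at least one of them of the term's own sort. If there is a fork, the valid Horn laws are not recursively enumerable. This holds already for laws with no operation symbol, three term metavariables and a single equational premise. If there is no fork, the universal theory of freshness, swapping, substitution, abstraction and any finitely many finitary operation symbols is decidable. This holds even when the signature has infinitely many symbols or infinite branching.

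## 1 Introduction

A general theory of syntax proves its lemmas once, for all signatures. The theory of Gheri and Popescu [11] does this for freshness, swapping and substitution, and sets out to be exhaustive about their basic properties [11, §2.2, §3.4]. Most of its lemmas are Horn clauses, and its recursion principle presents the terms as the initial model of some of them.

An initial model can satisfy many clauses that do not follow from its axioms. So we may ask how far the library can be improved. Could more lemmas, lemma schemes or induction principles eventually deliver every valid clause about the standard operators?

The answer depends on one feature of the signature. A *fork* is a term with two distinct free variables, at least one of which has the sort of the term.

- **With a fork, no effective library is complete.** Every recursively enumerable set of valid laws misses a Horn law that mentions no operation symbol and has only one equational premise. The missed law is of the general-purpose kind: it holds in every signature in which it can be stated. One premise is optimal for such general-purpose laws.
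- **Without a fork, there is a decision procedure,** provided there are finitely many sorts. It covers all universally quantified Boolean combinations of equalities and freshness statements. These may use substitution, swapping, abstraction and a fixed finite set of finitary operation symbols. The other symbols may be infinite in number and in arity. The procedure is uniform for finite signatures, and otherwise uses a finite table that depends on the signature.

The closest earlier results concern second-order unification. For unsorted signatures without binders, it is decidable when all symbols are at most unary [7] and undecidable with a binary symbol [12, 8]. Those reductions write the binary symbol into their equations, so they do not address laws that are independent of the syntax. Moreover, arity ceases to be the dividing line once sorts are distinguished from sorts of variables, as they are in [11].

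We begin with examples (Section 2) and the setting (Section 3). We then prove the lower bound (Section 4) and the matching decidability result (Section 5), which together give the classification, Theorem 16. Section 6 compares these with the literature.

## 2 Guiding Examples

We write $x \mathbin{\#} X$ for "$x$ is fresh for $X$," and $X[Y/x]$ for capture-avoiding substitution. When $y$ is a variable, $X[y/x]$ abbreviates $X[\mathsf{Var}\,y/x]$.

### 2.1 Equational Premises

A typical library lemma has only freshness premises:

$$x\neq y \;\wedge\; x\mathbin{\#} Z \;\Longrightarrow\; X[Y/x][Z/y]=X[Z/y][Y[Z/y]/x].$$

Here $x\ne y$ counts as the freshness statement $x\mathbin{\#}\mathsf{Var}\,y$. The next simplest lemmas assume one equation, for instance

$$X[X/x]=Y[Y/x]\;\Longrightarrow\;X=Y. \tag{1}$$

This too holds in every syntax, as we will see in Section 4.1. Our lower bound uses laws of this shape.

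### 2.2 Terms as Words

Over unary symbols $f$ and $g$, a term such as $f(g(f(x)))$ is a word, and substitution for $x$ is concatenation. Laws about such terms are statements about word equations, which Makanin's algorithm can solve [18].

In the $\lambda$-calculus, we can instead write the word $abc$ as $\mathsf{App}(a,\mathsf{App}(b,\mathsf{App}(c,x)))$. Now the letters are variables, so substitution can relabel them as well as concatenate words. Any fork supports this encoding, and the two abilities together suffice to describe tilings.

### 2.3 Many-Sortedness and Infinite Branching

Forks depend on which sorts have variables. Wide branching and binders do not by themselves create any.

| Syntax | Fork |
|---|---|
| $\lambda$-calculus | $\mathsf{App}(x,y)$ |
| One-sorted FOL with a binary function symbol | $f(x,y)$ |
| FOL with at most unary functions, arbitrary predicates and infinite conjunctions | none |
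| $\pi$-calculus with infinite sums and no process variables | none |
| $\pi$-calculus with process variables $p$ | $\bar a a.p$ |
| The infinitely branching CCS of [11, §2.5] | the data expression $x+y$ |
| The same CCS, with successor in place of addition | none |

## 3 Terms, Laws and Forks

We recall the terms of [11] (3.1), specify the statements that a library may contain (3.2), and show how to recognize forks (3.3).

### 3.1 Terms as Trees

A *binding signature* $\Sigma$ has *sorts*, some of which are *varsorts*, and *operation symbols*. A symbol has a result sort and an indexed family of inputs. An input has a sort, and is either free or binds one variable of a specified varsort.

Each varsort has its own set of $\kappa$ variables, where $\kappa$ is an infinite regular cardinal and every symbol has fewer than $\kappa$ inputs. Terms are well-sorted, well-founded and taken modulo alpha-equivalence. We write $a.Y$ for the abstraction of $a$ in $Y$. We write an application as $\delta(a_1.Y_1,\dots,a_k.Y_k)$, omitting "$a_i.$" at free inputs.

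A symbol is *finitary* if it has finitely many inputs. A signature is *finite* if it has finitely many sorts and symbols, and all its symbols are finitary.

We view terms as trees, in the locally nameless style [1]. A *position* is a finite sequence of input indexes. Its label is an operation symbol, a free variable, or a bound occurrence, recorded by its distance to the binding node. Two terms are equal exactly when their trees are, and $X[Y/x]$ grafts $Y$ at the leaves of $X$ labelled $x$. By regularity, a term has fewer than $\kappa$ nodes.

**Assumption 1.** Every input sort of every symbol is inhabited by a term.

This loses nothing. A symbol that violates it occurs in no term. A law that mentions such a symbol has a metavariable with empty range, and so holds vacuously.

All operators commute with varsort-preserving permutations of the variables. We call this *equivariance*.

**Convention 2.** A variable is *new* if the constraints under discussion do not mention it. We may assume that finitely many given new variables are fresh for a solution, by swapping them with other new variables that are.

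### 3.2 Laws

Fix a finite set $\Delta$ of finitary symbols of $\Sigma$. *Expressions* are built from sorted metavariables for variables, terms and abstractions. They may use $\mathsf{Var}$, abstraction, the symbols of $\Delta$, swapping, substitution, and parallel substitution for an explicit finite list of variables.

A *law* is a universally quantified Boolean combination of equalities and freshness statements between expressions. Its metavariables range over all items of $\Sigma$, including those that contain symbols outside $\Delta$.

A *pure Horn law* is an implication from finitely many atomic premises to an atomic conclusion. It has no abstraction metavariables, and uses only $\mathsf{Var}$ and unary substitution. It therefore makes sense in any signature that has its sorts and varsorts.

### 3.3 Forks

A *fork of type $(s,u)$* is a term of sort $s$ with two distinct free variables, of varsorts $s$ and $u$. We allow $s=u$.

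Draw an edge from the result sort of each symbol to each of its input sorts. A sort *reaches* another if a possibly empty path leads from the first to the second. A *component* is a class of sorts that reach each other. A sort is *ground* if it reaches no varsort. Terms of ground sort contain no variables, free or bound.

**Prop 3.** There is a fork if and only if there are a varsort $s$ and a symbol $\delta$ with two distinct inputs, such that $s$ reaches the result sort of $\delta$, the sort of one input reaches $s$, and the sort of the other is not ground.

*Proof.* Given a fork, take for $\delta$ the symbol at which the paths to the two variables separate. Conversely, build a tree along the three given paths, with distinct free variables at the two ends. Fill all other inputs using Assumption 1. ∎

## 4 Incompleteness in the Presence of a Fork

We treat substitution as a product (4.1) and express periodic tilings by equations between words (4.2). This yields the hard laws (4.3), whose equational premise cannot be dispensed with (4.4). No finiteness assumption on $\Sigma$ is needed in this section.

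### 4.1 Substitution as a Product

Fix a variable $x$ of varsort $s$. For terms of sort $s$, put $A\cdot B=A[B/x]$. This product is associative, with unit $\mathsf{Var}\,x$. Call $A$ *open* if $x$ is free in it.

Well-order the input indexes, and order positions first by length and then lexicographically. For open $A$, let $\pi(A)$ be the least position of $x$ in $A$.

**Prop 4.** The following hold.

1. If $A$ and $B$ are open, then so is $A\cdot B$, and $\pi(A\cdot B)=\pi(A)\pi(B)$. The subtree of $A\cdot B$ at $\pi(A)$ is $B$.
2. If $D$ is open and $A\cdot D=B\cdot D$, then $A=B$.
3. If $z\mathbin{\#}A$, then $z$ is free in $A\cdot B$ exactly when $A$ is open and $z$ is free in $B$.

*Proof.* The positions of $x$ in $A\cdot B$ are the concatenations of a position of $x$ in $A$ with one in $B$. Such a concatenation is least when both parts are least. The rest of item 1, and item 3, are immediate from grafting.

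For item 2, suppose $A\ne B$, and take a shortest position where their labels differ. One of the two labels is $x$, since otherwise the difference survives substitution. Say that $A$ has $x$ there, and $B$ has a subtree $B'$ other than the leaf $x$.

Then $D$ is obtained by grafting $D$ at the $x$-leaves of $B'$. There is such a leaf because $D$ is open, and it is not the root. So $D$ is a proper subtree of itself, contrary to well-foundedness. ∎

As an illustration, consider law (1). Its premise makes $X$ and $Y$ both open or both not open. In the second case it already reads $X=Y$. In the first, $\pi(X)^2=\pi(Y)^2$ gives $\pi(X)=\pi(Y)$, and we compare the subtrees at this position.

### 4.2 From Tori to Words

A *tile* $t$ is a quadruple of colours $\mathsf E(t),\mathsf W(t),\mathsf N(t),\mathsf S(t)$. A finite set $\mathcal T$ of tiles *tiles a torus* if, for some $m,n\ge1$, there is a map $\tau:\mathbb Z_m\times\mathbb Z_n\to\mathcal T$ with

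$$\mathsf E(\tau(i,j))=\mathsf W(\tau(i+1,j)),\qquad \mathsf N(\tau(i,j))=\mathsf S(\tau(i,j+1)).$$

**Theorem 5** (Gurevich and Koryakov [13]). It is undecidable whether a finite tile set tiles a torus.

The sets that tile a torus can be enumerated, so those that do not are not recursively enumerable.

We want a torus that can be read as a single cyclic word. To obtain one, take an unused colour $*$. For every colour $c$ of $\mathcal T$, add a *spacer* tile with $\mathsf E=\mathsf W=*$ and $\mathsf N=\mathsf S=c$. Call the resulting set $\mathcal T^+$, and call the original tiles *proper*. We apply $\mathsf E,\mathsf W,\mathsf N,\mathsf S$ to words letter by letter.

**Prop 6.** The following hold.

1. If $\mathcal T^+$ tiles a torus using some proper tile, then $\mathcal T$ tiles a torus.
2. If $\mathcal T$ tiles a torus, there are a word $w$ over $\mathcal T^+$ containing a proper tile, and words $\alpha,\beta$ of colours, such that
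$$\mathsf W(w)\,\alpha=\alpha\,\mathsf E(w),\qquad \mathsf S(w)\,\beta=\beta\,\mathsf N(w).$$

*Proof.* For item 1, note that each row consists entirely of spacers or entirely of proper tiles. Delete the spacer rows.

For item 2, repeat the tiling until it covers a square torus $\mathbb Z_n\times\mathbb Z_n$. Insert one spacer row, obtaining a tiling $\tau$ of $\mathbb Z_n\times\mathbb Z_{n+1}$. With $M=n(n+1)$, the map $k\mapsto(k,k)$ is an isomorphism from $\mathbb Z_M$ onto this group. Let $w=w_0\cdots w_{M-1}$, where $w_k=\tau(k,k)$.

Let $h\in\{0,\dots,M-1\}$ be the preimage of $(1,0)$. Then $\mathsf E(w_k)=\mathsf W(w_{k+h})$, with indexes modulo $M$. Writing $\mathsf W(w)=\alpha\alpha'$ with $|\alpha|=h$, we get $\mathsf E(w)=\alpha'\alpha$. This gives the first equation. The preimage of $(0,1)$ gives the second. ∎

### 4.3 The Tiling Laws

Fix varsorts $s$ and $u$. The law $L_{\mathcal T}$ has three term metavariables $X,Y,Z$ of sort $s$. It has one variable $x$ of varsort $s$, which defines the product. Its other variables have varsort $u$: one called $z$, one for each tile of $\mathcal T^+$, and one for each colour. We identify tiles and colours with their variables.

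For $\mathsf D\in\{\mathsf E,\mathsf W,\mathsf N,\mathsf S\}$, let $X_{\mathsf D}$ be the result of substituting the colour $\mathsf D(t)$ for each tile $t$ in turn. Let $X^\circ$ be the result of substituting $z$ for each proper tile.

The freshness premises of $L_{\mathcal T}$ say that all the variables are distinct, that all colours are fresh for $X$, and that $z$ is fresh for $X$, $Y$ and $Z$. Under these premises, the law states

$$X_{\mathsf W}\cdot Y\cdot X_{\mathsf S}\cdot Z\;=\;Y\cdot X_{\mathsf E}\cdot Z\cdot X_{\mathsf N}\quad\Longrightarrow\quad z\mathbin{\#}(Y\cdot Z\cdot X\cdot X^\circ).$$

This is a pure Horn law with one equational premise. Nothing in it forces $X$, $Y$ and $Z$ to resemble words. The main task is to extract a tiling from a counterexample of arbitrary shape.

**Theorem 7.** Let $\Sigma$ be any signature with varsorts $s$ and $u$.

1. If $\mathcal T$ tiles no torus, then $L_{\mathcal T}$ holds in $\Sigma$.
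2. If $\mathcal T$ tiles a torus and $\Sigma$ has a fork of type $(s,u)$, then $L_{\mathcal T}$ fails in $\Sigma$.

*Proof.* By Prop 4(3), under the freshness premises the conclusion fails exactly when

$$X,\ Y,\ Z\text{ are open, and some proper tile is free in }X. \tag{2}$$

*Item 1.* Take a counterexample, and put $p=\pi(X)$, $q=\pi(Y)$, $r=\pi(Z)$. The word $p$ is nonempty, because $X$ has a free variable other than $x$. Relabelling tiles does not move $x$, so $\pi(X_{\mathsf D})=p$.

Applying $\pi$ to the equation gives $pqpr=qprp$. By comparing lengths, $pq=qp$ and $pr=rp$. The subtrees of the two sides at $pq=qp$ are $X_{\mathsf S}\cdot Z$ and $Z\cdot X_{\mathsf N}$. These are therefore equal, and Prop 4(2) lets us cancel them. Thus

$$X_{\mathsf W}\cdot Y=Y\cdot X_{\mathsf E},\qquad X_{\mathsf S}\cdot Z=Z\cdot X_{\mathsf N}.$$

Relabelling commutes with the product. So induction on $m$ gives

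$$(X^m)_{\mathsf W}\cdot Y=Y\cdot (X^m)_{\mathsf E},\qquad (X^m)_{\mathsf S}\cdot Z=Z\cdot (X^m)_{\mathsf N}. \tag{3}$$

All positions of $x$ in $X^m$ have length at least $m$. Hence the label of $X^m$ at a position $v$ is the same for all $m>|v|$. Call it $\ell(v)$, with $\ell(v)=\bot$ if the position is absent. No $\ell(v)$ is a colour. From $X^{m+1}=X\cdot X^m$ we obtain

$$\ell(pv)=\ell(v). \tag{4}$$

Extend $\mathsf E,\mathsf W,\mathsf N,\mathsf S$ by the identity to $\bot$ and to labels that are not tiles. Reading the equations (3) at $qv$ and $rv$ respectively, with $m$ large, gives

$$\mathsf W(\ell(qv))=\mathsf E(\ell(v)),\qquad \mathsf S(\ell(rv))=\mathsf N(\ell(v)). \tag{5}$$

If $\ell(v)$ is a tile, the right-hand sides are colours. Then $\ell(qv)$ and $\ell(rv)$ must be tiles too.

A word that commutes with the nonempty word $p$ is a power of its primitive root $g$ [17, §1.3]. So $p=g^n$, $q=g^a$ and $r=g^b$, with $n\ge1$. Let $o$ be a position of a proper tile in $X$, and define

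$$\tau(i,j)=\ell(g^{ai+bj}\,o)\qquad(i,j\in\mathbb N).$$

Then $\tau(0,0)$ is a proper tile. By (5), all values of $\tau$ are tiles and adjacent tiles match. By (4), $\tau$ has period $n$ in both arguments. Prop 6(1) now shows that $\mathcal T$ tiles a torus.

*Item 2.* Let $G$ be a fork of sort $s$, with distinct free variables $x$ and $y$ of varsorts $s$ and $u$. Choose the other variables of the law distinct and fresh for $G$. For a word of tiles or colours, put

$$\langle c_1\cdots c_m\rangle=G[c_1/y]\cdot\ldots\cdot G[c_m/y],\qquad\langle\varepsilon\rangle=\mathsf{Var}\,x.$$

These terms are open. The map $\langle-\rangle$ turns concatenation into product, and $\langle w\rangle_{\mathsf D}=\langle\mathsf D(w)\rangle$ for a word $w$ of tiles.

Take $w,\alpha,\beta$ from Prop 6(2), and let $X=\langle w\rangle$, $Y=\langle\alpha\rangle$, $Z=\langle\beta\rangle$. All the premises hold, and so does (2). ∎

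**Corollary 8.** Let $\Sigma$ have a fork of type $(s,u)$. Every recursively enumerable set of laws valid in $\Sigma$ omits some $L_{\mathcal T}$ that is valid in all signatures with varsorts $s$ and $u$.

*Proof.* Otherwise, by Theorem 7, the set contains $L_{\mathcal T}$ exactly when $\mathcal T$ tiles no torus. This contradicts Theorem 5. ∎

In particular, the corollary applies to the laws provable in any sound effective proof system, whatever induction and recursion principles it offers.

### 4.4 One Equational Premise Is Needed

Without equational premises, it suffices to test a law on generic terms. This is in the spirit of Gabbay and Mathijssen's decidability result [10]. We include the short argument for our setting.

**Prop 9.** It is decidable whether a pure Horn law with only freshness premises holds in all signatures that have its sorts and varsorts.

*Proof.* Up to equivariance, the variable metavariables have finitely many instantiations. Fix one, and let $V$ be its set of values.

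A *generic instance* chooses, for each term metavariable $X_i$, a subset of $V$, listed as $\vec a_i$. It interprets $X_i$ as $f_i(\vec a_i)$, where the $f_i$ are distinct symbols without binders. There are finitely many generic instances, and we can evaluate the law at each.

Suppose the law fails at terms $A_i$ over some signature. Let $\vec a_i$ list the free variables of $A_i$ that lie in $V$. On terms over the $f_i$ with variables in $V$, define

$$h(\mathsf{Var}\,a)=\mathsf{Var}\,a,\qquad h(f_i(\vec B))=A_i[h(\vec B)/\vec a_i].$$

By induction, $h$ commutes with substitution for variables in $V$, and it preserves and reflects their freshness. Also, $h(f_i(\vec a_i))=A_i$. So the premises hold at this generic instance, and the conclusion fails there. ∎

## 5 Decidability in the Absence of Forks

From now on, $\Sigma$ has finitely many sorts. We turn a law into systems of constraints (5.1) and eliminate their sorts one component at a time. Components without varsorts lead to problems about tree shapes (5.2), and the others to word equations (5.3). Only the second case needs the absence of forks. We then assemble the classification (5.4).

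### 5.1 From Laws to Systems

A *system* consists of finitely many sorted term unknowns and finitely many constraints of the following forms, where $a,a_i$ are concrete variables and $\delta\in\Delta$:

- (Var) $X=\mathsf{Var}\,a$
- (Op) $X=\delta(a_1.Y_1,\dots,a_k.Y_k)$
- (Sub) $X=Y[Z/a]$
- (Eq) $X=Y$
- (Neq) $X\ne Y$

The *sort of a constraint* is that of $X$. If this sort does not reach the varsort of $a$, we always simplify (Sub) to (Eq). Thus the sort of a constraint reaches the sorts of all its unknowns.

We use three abbreviations. In the last two, $b$ is any other variable of the same varsort as $a$.

- $X=Y[b/a]$ stands for $X=Y[Z/a]$ and $Z=\mathsf{Var}\,b$, with an extra unknown $Z$. If the simplification applies, it stands for $X=Y$ alone.
- $a\mathbin{\#}Y$ stands for $Y=Y[b/a]$.
- "$a$ is free in $Y$" stands for $Y'=Y[b/a]$ and $Y'\ne Y$, with an extra unknown $Y'$.

We also need the standard properties of abstractions [11, §3.4]. For $a\ne b$, with the same varsort in the first property:

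$$\begin{gathered} b\mathbin{\#}Y\Longrightarrow a.Y=b.(Y[b/a]),\qquad b\mathbin{\#}Z\Longrightarrow(b.Y)[Z/a]=b.(Y[Z/a]),\\ b.Y=b.Y'\iff Y=Y',\qquad a\mathbin{\#}b.Y\iff a\mathbin{\#}Y. \end{gathered}\tag{6}$$

**Prop 10.** From a law we can compute finitely many systems, such that the law fails if and only if one of them is solvable.

*Proof.* Negate the law and pass to disjunctive normal form. By equivariance, it suffices to try one concrete instantiation of the variable metavariables for each pattern of equalities between them.

Swapping is a parallel substitution of variables. A parallel substitution $e[\vec Z/\vec a]$ equals

$$e[c_1/a_1]\cdots[c_k/a_k][Z_1/c_1]\cdots[Z_k/c_k],$$

where the $c_i$ are distinct, new, and fresh for $e$ and $\vec Z$.

Next choose a new variable $b$ of each varsort. Write every abstraction-valued subexpression as $b.Y$, with an extra term unknown $Y$. The properties (6) turn all statements about these abstractions into statements about their bodies.

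We add as constraints the freshness conditions used in these steps. By Convention 2, this preserves solvability. Finally, we name every remaining subexpression by an unknown. ∎

A set $R$ of sorts is *closed* if it contains all sorts reached by its members. A system is *over $R$* if its unknowns have sorts in $R$. A component $C\subseteq R$ is a *top component* of the closed set $R$ if $R\setminus C$ is closed. We then call the sorts of $R\setminus C$ *lower*. Unknowns with sorts in $C$ occur only in constraints with sorts in $C$.

We say that $C$ *can be eliminated* if, from any system over $R$, we can compute finitely many systems over $R\setminus C$, one of which is solvable exactly when the original is. Below, "guess" means "try each of finitely many possibilities."

### 5.2 Components without Varsorts

Renaming channels in a $\pi$-calculus process changes its leaves but keeps its shape. We can therefore solve for shapes and for leaves separately.

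In general, let $C$ be a top component with no varsort. The *skeleton* of a term with sort in $C$ is obtained by replacing each maximal subtree of lower sort with a *slot*, labelled by that sort. A skeleton contains no variables, and substitution does not change it.

For $s\in C$ and $m:R\setminus C\to\mathbb N$, let $\mathrm{Sk}(s,m)$ be the set of skeletons of sort $s$ that have, for each lower sort $r$:

- no slot of sort $r$, if $m(r)=0$;
- at least $m(r)$ slots of sort $r$, otherwise.

A *skeleton problem* asks for pairwise distinct skeletons $k_1,\dots,k_n$, each subject to one requirement. The requirement is either a condition $k_i\in\mathrm{Sk}(s,m)$ or an equation $k_i=\delta(\dots)$. In an equation, $\delta\in\Delta$, and the arguments are slots or unknowns $k_j$ with $j<i$.

**Prop 11.** For fixed $\Sigma$, $\Delta$, $R$ and $C$, skeleton problems are decidable. For finite signatures, the algorithm is uniform in these data.

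*Proof.* Call a skeleton an *atom* if its root symbol is outside $\Delta$. By König's lemma, every skeleton is, in a unique way, a finite expression built from atoms and slots by symbols of $\Delta$.

We first show how to test whether $\mathrm{Sk}(s,m)$ is finite, and how to list it if so. Fix $s$ and the set of sorts on which $m$ vanishes; there are finitely many choices. As $m$ grows, $\mathrm{Sk}(s,m)$ shrinks. So the $m$ for which it is finite form an upward closed set. By Dickson's lemma, this set has finitely many minimal elements.

Store these minimal elements in a table, together with the members of the corresponding finite sets. Write the members as expressions over finitely many named atoms. For each member, also store its number of slots of each sort, as a natural number or "infinite." This finite table answers all the queries.

For a finite signature no table is needed. A finite tree automaton recognizes $\mathrm{Sk}(s,m)$ by counting slots up to a threshold, so we can test finiteness and list the members directly.

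Now try all values of the unknowns whose conditions give them a finite range, and unfold the equations. Each $k_i$ becomes a finite expression in the unknowns of infinite range. If two of these expressions are identical, the attempt fails.

Otherwise it succeeds. Given two different expressions and an unknown, at most one value of the unknown makes them identical, as one sees at a shortest position where they differ. So we can choose the remaining values one at a time, each time avoiding finitely many. ∎

**Prop 12.** A top component with no varsort can be eliminated.

*Proof.* Guess which unknowns with sorts in $C$ have equal skeletons. This partitions them into *classes* $K$, which are to receive pairwise distinct skeletons $k_K$. Reject the guess if a (Sub) or (Eq) constraint relates different classes. Delete the (Neq) constraints between different classes.

Each (Op) constraint with sort in $C$ yields an equation $k_K=\delta(\dots)$, whose arguments are slots or skeletons of classes. Reject if some class gets two different equations, or if the equations are cyclic. These rejections are justified by distinctness and well-foundedness.

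Call a class *rigid* if it has an equation, and *flexible* otherwise. We now seek distinct skeletons that satisfy the equations, and a solution of the system that *conforms* to them: each member of $K$ must have skeleton $k_K$.

*Removing the rigid classes.* Choose a remaining rigid class $K$ that does not occur on the right of the equation of any remaining class. Let $\delta$ be the symbol in its equation. The members of $K$ occur only on the left of (Op) constraints, and in (Sub), (Eq) and (Neq) constraints within $K$. They are never the substituted term $Z$, whose sort is a varsort.

Choose a new variable $b_i$ for each bound input $i$ of $\delta$. Replace each $X\in K$ by unknowns $X_i$, one per input, with the intended meaning

$$X=\delta(b_1.X_1,\dots,b_k.X_k).$$

If $X_i$ has sort in $C$, it joins the class named at input $i$ in the equation of $K$. Rewrite the constraints as follows.

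- $X=\delta(a_1.Y_1,\dots,a_k.Y_k)$ becomes $X_i=Y_i$ at free inputs, and $X_i=Y_i[b_i/a_i]$ with $b_i\mathbin{\#}Y_i$ at bound inputs.
- $X=Y[Z/a]$ becomes $X_i=Y_i[Z/a]$ for all $i$, with $b_i\mathbin{\#}Z$ at bound inputs.
- $X=Y$ becomes $X_i=Y_i$ for all $i$.
- $X\ne Y$ becomes $X_i\ne Y_i$ for a guessed $i$.

Fix any skeletons that satisfy the equations. By (6) and Convention 2, there is a conforming solution before this step exactly when there is one after it, for some guess. Every added constraint with sort in $C$ is a (Sub), (Eq) or (Neq) constraint within one class. We can therefore repeat the step until only flexible classes remain. The skeleton equations are retained.

*Removing the flexible classes.* Let $K$ be flexible, of sort $s$, with $d$ disequations. Guess a map $m_K:R\setminus C\to\{0,\dots,d+1\}$.

For each lower sort $r$ and each $1\le j\le m_K(r)$, make a copy of the (Sub) and (Eq) constraints of $K$. In this copy, replace each $X\in K$ by an unknown $X^{r,j}$ of sort $r$, leaving the variables and the substituted unknowns $Z$ unchanged. Put each disequation of $K$ into one guessed copy, rejecting if there is none.

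Discard $K$ and its old constraints, and require $k_K\in\mathrm{Sk}(s,m_K)$. After doing this for all flexible classes, we have a skeleton problem and a system over $R\setminus C$. We output the system if the skeleton problem is solvable, which Prop 11 decides.

It remains to justify this last step. Take a conforming solution. Name the binders of $k_K$ by distinct new variables that are fresh for the solution, using the same names for all members of $K$. This is possible because $k_K$ has fewer than $\kappa$ nodes. Each member of $K$ now has a term in each slot.

Substitution acts slot by slot. So every equation of $K$ holds in every slot, and every disequation holds in some slot. Select a witnessing slot for each disequation, and one slot of each sort that occurs. Let $m_K(r)$ count the selected slots of sort $r$. Their contents solve the copies, and $k_K\in\mathrm{Sk}(s,m_K)$.

Conversely, take solutions of the skeleton problem and of the output system. For each $r$, map the slots of sort $r$ in $k_K$ onto $\{1,\dots,m_K(r)\}$. Define $X\in K$ by putting the value of $X^{r,j}$ into every slot mapped to $j$, leaving all binders of the skeleton vacuous. The equations hold in all slots. Each disequation holds because its copy is used. ∎

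### 5.3 Components with a Varsort

Now suppose that $\Sigma$ has no fork and that the top component $C$ contains a varsort. A symbol with result sort in $C$ is a *link* if it has an input with sort in $C$, and an *exit* otherwise. By Prop 3, a link has exactly one such input, its *main* input, and all its other inputs are ground.

Thus a term with sort in $C$ is a finite *chain* of links followed by a *tail*. The tail is either a variable occurrence or an exit applied to subtrees of lower sorts. All variable occurrences lie in the tail. A variable whose varsort is in $C$ can occur only as the whole tail.

A *letter* is a link together with values for its ground inputs. Chains are words of letters, so we aim to apply the following result.

**Theorem 13** (Makanin [18], Schulz [21]; see [5]). Given a finite alphabet and finitely many word equations, word disequations and regular membership constraints over it, one can decide whether they have a common solution.

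Two obstacles remain. The alphabet may be infinite, and links may bind variables in the tail. Call a link in a chain *active* if it binds at least one occurrence. We first bound the number of active links.

**Prop 14.** Suppose a system over $R$ has $n$ unknowns with sorts in $C$. If it is solvable, it has a solution in which each of them has fewer than $n$ active links.

*Proof.* Take a solution with the least total number of active links in these unknowns. Form a graph on them, joining the left-hand side $X$ of each of the following constraints to its *source*:

- for (Op) with a link, the source is the unknown at the main input;
- for $X=Y$, it is $Y$;
- for $X=Y[Z/a]$, it is $Z$ if the tail of $Y$ is the free variable $a$, and $Y$ otherwise.

In each case, the chain of the source is a final segment of the chain of $X$, and the same links are active in that segment. At most one further link of $X$ is active. Indeed, (Op) adds only one link, and if the tail of $Y$ is a free variable then $Y$ has no active link.

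Suppose some unknown has at least $n$ active links, and let $K$ be its connected component in the graph. Distances in $K$ are below $n$, so every member of $K$ has an active link. Hence the lowest active link is the same letter, at the same distance from the tail, in all members of $K$.

Take a new variable $b$ of the varsort bound by this link, fresh for the solution. In every member of $K$, replace the occurrences bound by this link with free occurrences of $b$. We check that the result is still a solution.

- The left-hand sides of (Var) constraints, and of (Op) constraints with an exit, have no active links. These constraints are unaffected.
- In the other equations, $X$ and its source change together or not at all. The change commutes with adding a link, and with substituting for a variable other than $b$.
- It remains to consider the third unknown of $X=Y[Z/a]$. If the source is $Z$, then $Y$ has no active link and is unchanged. If the source is $Y$ and $Z$ changes, then the varsort of $a$ is in $C$. In that case $a$ is fresh for $Y$ before and after the change, so $Z$ is irrelevant.
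- The change is injective on the values of $K$, since we undo it by binding $b$ at a fixed distance from the tail. So disequations within $K$ survive. A disequation with just one side in $K$ survives because only that side contains $b$.

The new solution has fewer active links, a contradiction. ∎

To pass tails and letters on to the lower sorts, we extend the signature with finitely many *auxiliary sorts*.

- For each $s\in C$, add a sort whose symbols are copies of the exits with result sort $s$. Its terms represent the tails of sort $s$ that are not variables.
- The *kind* of a link consists of its result sort, the sort of its main input, and the varsort bound there, if any. For each kind, add a sort whose symbols are the links of that kind with the main input deleted. Its terms are the letters of that kind.

The copies of symbols in $\Delta$ are added to $\Delta$. An auxiliary sort is neither a varsort nor an input sort, so the terms of the old sorts do not change.

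**Prop 15.** If $\Sigma$ has no fork, a top component containing a varsort can be eliminated.

*Proof.* Let $n$ be as in Prop 14. Choose new *reserved* variables $b_{u,i}$, for every varsort $u$ and $1\le i\le n$. We need only seek solutions that obey the bound of Prop 14 and have no free reserved variable. We add this freshness requirement as a constraint on the system's unknowns of lower sort.

*Coding the terms.* Consider a term $X$ with sort in $C$, at most $n$ active links and no free reserved variable. Its *code* is a pair $(w_X,T_X)$.

The word $w_X$ lists the letters of the chain from the root down, with the active ones marked. Let $u_1,\dots,u_m$ be the varsorts bound by the active links, counted from the tail up. The term $T_X$ is the tail, with the occurrences bound by the $i$-th active link replaced by $b_{u_i,i}$. The code determines $X$.

The *profile* of $X$ records the list $u_1,\dots,u_m$, the sort of $T_X$, whether $T_X$ is a variable, and if so which one. A pair $(w,T)$ is the code of a term of sort $s$ with a given profile exactly when:

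- (i) the kinds of the letters of $w$ form a path from $s$ to the recorded sort of the tail, and the marked letters, read from the right, bind the varsorts $u_1,\dots,u_m$;
- (ii) $T$ has the recorded form, and its free reserved variables are exactly $b_{u_1,1},\dots,b_{u_m,m}$.

By equivariance, tails that are variables can be taken from a finite set: the variables of the system, the reserved ones, and $n$ others of each varsort. We can therefore guess the profile of every unknown with sort in $C$, with $m<n$. We replace the unknown by its code, subject to (i) and (ii). The tail is then either a known variable or an unknown of auxiliary sort.

*Translating the constraints.* We compute the code of each right-hand side. For an (Op) constraint with a link, introduce a letter unknown $e$. Constrain it to be that link's copy applied to the ground inputs, and write $\bar e$ for its marked version. In the table, $m$ is the number of active links of $Y$, and $u$ is the varsort of $a$.

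| Constraint and case | Words | Tails |
|---|---|---|
| $X=\mathsf{Var}\,a$ | $w_X=\varepsilon$ | $T_X=\mathsf{Var}\,a$ |
| $X=\delta(\dots)$, an exit | $w_X=\varepsilon$ | $T_X=\delta(\dots)$ |
| Link with free main input $Y$ | $w_X=e\,w_Y$ | $T_X=T_Y$ |
| Link with main input $a.Y$, where $a\mathbin{\#}T_Y$ | $w_X=e\,w_Y$ | $T_X=T_Y$ |
| Link with main input $a.Y$, where $a$ is free in $T_Y$ | $w_X=\bar e\,w_Y$ | $T_X=T_Y[b_{u,m+1}/a]$ |
| $X=Y[Z/a]$, $u\in C$, $T_Y=\mathsf{Var}\,a$ | $w_X=w_Yw_Z$ | $T_X=T_Z$ |
| $X=Y[Z/a]$, $u\in C$, $T_Y\ne\mathsf{Var}\,a$ | $w_X=w_Y$ | $T_X=T_Y$ |
| $X=Y[Z/a]$, $u$ lower | $w_X=w_Y$ | $T_X=T_Y[Z/a]$ |
| $X=Y$ | $w_X=w_Y$ | $T_X=T_Y$ |

The concatenation row is correct because $Y$ then has no active link, so the active links of $Z$ keep their numbers. The row for lower $u$ is correct because $Z$ has no free reserved variable. The other rows follow directly from the definition of the code.

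We guess whether $a$ is free in $T_Y$ where this matters, and add the guess as a constraint. A disequation becomes either $w_X\ne w_Y$ or $T_X\ne T_Y$, again by a guess.

A tail condition that involves a variable tail, or tails of different sorts, has a truth value determined by the profiles. We evaluate it at once. The other tail conditions are constraints over the auxiliary and lower sorts.

*Making the alphabet finite.* Given a solution of the translated constraints, keep the following letters:

- the values of the letter unknowns;
- for each word disequation, the two letters at the first position where both words have a letter and they disagree, if there is one;
- one letter of each kind in use.

In all the words, replace every other letter by a fixed kept letter of the same kind, retaining its mark. This is a length-preserving morphism that fixes the kept letters. It preserves the word equations, the word disequations and (i). So the number of letters needed has a computable bound.

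Guess an alphabet of *formal letters* within this bound, a kind for each, and a formal letter for each letter unknown. We give the formal letters two roles.

In the term constraints, they are unknowns of the auxiliary sorts. Those of the same kind are required to differ, and each letter unknown is required to equal its formal letter.

In the word constraints, they and their marked versions form a finite alphabet of constants. Condition (i) is regular over this alphabet.

The word constraints now share no unknown with the term constraints. Solutions of the two parts combine, because distinct formal letters receive distinct values. We decide the word part by Theorem 13, and keep the term part if the answer is positive.

What remains is a system over the lower and auxiliary sorts. Each auxiliary sort is a top component with no varsort, so Prop 12 eliminates it. ∎

### 5.4 End Product

**Theorem 16.** Let $\Sigma$ be a binding signature with finitely many sorts, and let $\Delta$ be a finite set of its finitary symbols. The following are equivalent.

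1. $\Sigma$ has no fork.
2. The set of laws over $\Delta$ that are valid in $\Sigma$ is decidable.
3. The set of pure Horn laws with one equational premise that are valid in $\Sigma$ is recursively enumerable.

For finite signatures, condition 1 is decidable, and a single algorithm decides validity given a fork-free signature and a law.

*Proof.* Assume condition 1. Apply Prop 10, and then eliminate top components in a fixed order, using Props 12 and 15. We end with finitely many systems over the empty set of sorts. Such a system is empty, hence solvable. So the law is valid exactly when no system survives.

The order of elimination and the auxiliary sorts do not depend on the law. Therefore only finitely many of the tables from Prop 11 are needed, and none for a finite signature.

Condition 2 clearly implies condition 3, and condition 3 implies condition 1 by Corollary 8. For a finite signature, we can compute the inhabited sorts, enforce Assumption 1, and apply the test of Prop 3. ∎

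## 6 Discussion, Related Work and Future Work

**Unification with Substitution.** For the $\lambda$-calculus with $\mathsf{App}$ allowed in the laws, undecidability is essentially Goldfarb's theorem [12]. That theorem was sharpened by Farmer [8] and by Levy and Veanes [16]. Cerna and Parsert [3] treat an associative variant with a single unknown. Domínguez and Fernández [6] prove undecidability for nominal unification with atom substitutions, and Murwanashyaka [19] for binary trees with a subtree replacement operator.

All these reductions use operation symbols to control the shape of solutions. Theorem 7 uses none, and the same laws work for all forks of a given type. This includes syntaxes in which the variable of the term's own sort occurs at most once and the second variable is a mere name.

On the positive side, Farmer's algorithm for monadic second-order unification [7] is the precedent for the use of word equations. Theorem 16 also handles negation, binders, many sorts and arbitrary fork-free branching. We know of no earlier classification for many-sorted binding signatures.

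**Axiomatizations of Substitution.** Gabbay and Mathijssen [10] give a complete axiomatization, with decidable equality, for substitution equations under freshness assumptions. Corollary 8 shows that, in the presence of a fork, no effective axiomatization extends this to one equational premise. The initiality theorems of [11] and of Popescu [20] are unaffected, since they characterize the terms up to isomorphism without enumerating their laws.

**Sources of the Techniques.** Day et al. [4] show that word equations become undecidable under several extensions, including a morphic-image predicate. The equations in Prop 6 are a simultaneous, letter-to-letter relative of the conjugate Post correspondence problem [9]. The additional step in Theorem 7 is the recovery of a tiling from arbitrary trees.

The separation of shapes from leaves in Section 5.2 follows an idea from structural subtyping, as developed by Kuncak and Rinard [14]. The end of the proof of Prop 11 is the familiar independence of disequations [15].

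**Generality of the Result.** Our laws are finite formulas, so they cannot spell out an application of an infinitary symbol, although their metavariables range over such terms. For infinite signatures, we prove that a decision procedure exists, but give no method for computing its table.

Our laws also do not quantify over the assignments used for parallel substitution in [11]. If they could, and could state equations between composites of assignments, then every signature with a varsort would be undecidable. Indeed, assignments form a semigroup into which every countable semigroup embeds, so the word problem for semigroups would be expressible.

**Future Work.** We have not analyzed the complexity of the procedure. By Section 2.2, it has to solve word equations for some signatures, whereas for the $\pi$-calculus all chains are empty and no word solver is needed. Another question is whether forks remain the dividing line for the more complex binders of [2]. Finally, the proofs given here have not been mechanized. Doing so for finite fork-free signatures would give a complete tactic for the laws considered here.
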